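# Convergence of Pareto Minima and Γ-Convergence of Linear Scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(f_n)$ be an equicoercive sequence of functions from a metric space into a separable normed space ordered by a solid cone. Suppose that, for every bounded continuous $g$ and along every subsequence, at least one weak Pareto minimizer of $f+g$ is a cluster point of approximate weak minimizers of $f_n+g$. We prove that, up to subsequences and an additive constant, one positive linear scalarization of $f_n$ then Γ-converges to that of $f$ outside a countable set. Neither convexity nor semicontinuity is assumed. The countable set cannot be dropped in general. It disappears under equicontinuity in a single direction, and the condition is then necessary and sufficient. In that case, we also compute exactly the error of a proposed limit problem and characterize the convergence of values and of all minimizers.

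**Key Words.** Vector optimization, Pareto minima, Γ-convergence, linear scalarization, homogenization.

## 1. Introduction

Oppezzi and Rossi (Ref. 1, Theorem 4.3) proved that limits of approximate Pareto minimizers of $f_n$ are weak Pareto minimizers of $f$, provided that the $f_n$ converge pointwise to $f$ and are uniformly strongly lower semicontinuous. Their hypotheses survive the addition of a continuous function $g$. Other sufficient conditions, mostly of epigraphical type and often combined with convexity, are given in Refs. 2–6. For equicoercive scalar problems, the notion that governs the convergence of minima under continuous perturbations is Γ-convergence (Ref. 7). We ask which notion is *necessary* for vector problems.

We make a very weak demand: for each $g$, just one weak minimizer of $f+g$ should be reached by the approximating problems. This certainly happens if $\langle p,f_n\rangle$ Γ-converges to $\langle p,f\rangle$ for some positive functional $p\ne0$. One expects many other possibilities. Linear functionals miss Pareto points of nonconvex problems, which is why nonlinear scalarizations are used (Ref. 8). Moreover, the minimizer that is reached may depend on $g$ in any way.

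Our main result, Theorem 4.1, shows that there is essentially no other possibility. For an equicoercive sequence and a solid cone, the demand forces, along subsequences,

$$\Gamma\text{-}\lim\,\langle p,f_n\rangle=\langle p,f\rangle+\text{constant}$$

outside a countable set, with $p$ independent of the point and of $g$. There are no exceptional points if the data are equicontinuous in one direction, or if $g$ may depend on an extra real variable. In these two regular cases the condition is necessary and sufficient. To our knowledge, no converse of this kind was known, even for two objectives.

Section 3 proves a quantitative form. In the regular cases, and when the domains agree, the worst-case error of $f$ as a limit problem equals the least oscillation, over normalized $p$, of $\Gamma\text{-}\lim\langle p,f_n\rangle-\langle p,f\rangle$. Section 4 contains the main theorem and counterexamples that delimit it. For regular data, it also gives exact criteria for the convergence of values and of all minimizers. Section 5 applies the results to periodic homogenization.

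Weighted sums are classically derived from the translation invariance of a complete ordering (Ref. 9). Here, no such ordering and no consistent choice of minimizers is available. Our substitute, Lemma 3.2, passes from halfspaces to a single set in the spirit of Blackwell's approachability theorem (Ref. 10). Its proof uses a convexification argument of Schneider (Ref. 11).

## 2. Preliminaries

Let $X$ be a metric space and $Y\neq\{0\}$ a separable real normed space. Let $C\subset Y$ be a closed, convex, pointed cone, and fix $e\in\operatorname{int}C$. We write $y\le y'$ iff $y'-y\in C$, and $y\ll y'$ iff $y'-y\in\operatorname{int}C$. After multiplying the norm by a constant,

$$-\|y\|e\le y\le\|y\|e,\qquad\forall y\in Y.$$

The set

$$B:=\{p\in Y^*:\ p\ge0\text{ on }C,\ \langle p,e\rangle=1\}$$

is nonempty and weak\* compact, and $y\ge0$ iff $\langle p,y\rangle\ge0$ for all $p\in B$. For $A\subset Y$, let

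$$\sigma_A(p):=\inf_{y\in A}\langle p,y\rangle .$$

The functions $f_n,f$ map $X$ into $Y\cup\{+\infty\}$ and have nonempty domains. Graphs are taken over the domains, and $\langle p,+\infty\rangle=+\infty$. A *perturbation* is a bounded continuous map $g:X\to Y$.

**Definition 2.1.** The *gap* of $h:X\to Y\cup\{+\infty\}$ at $x\in\operatorname{dom}h$ is

$$\gamma_h(x):=\sup\{t\ge0:\ h(x')\le h(x)-te\text{ for some }x'\in\operatorname{dom}h\}.$$

We put $\gamma_h=+\infty$ outside $\operatorname{dom}h$. The set of *weak minimizers* of $h$ is $W(h):=\{\gamma_h=0\}$. A sequence $(x_n)$ is *almost minimizing for $g$* iff $\gamma_{f_n+g}(x_n)\to0$.

The gap is the usual merit function (Ref. 12). The approximate minimizers in Ref. 1, Theorem 4.3, are almost minimizing for $g=0$.

**Definition 2.2.** The function $f$ is a *partial limit* of $(f_n)$ iff, for every perturbation $g$, every subsequence of $(f_n)$ has a further subsequence along which some almost minimizing sequence for $g$ converges to a point of $W(f+g)$.

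**Definition 2.3.** The sequence $(f_n)$ is *equicoercive* iff:

(i) for some $\lambda_0\in\mathbb R$, every $f_n$ has a value $\le\lambda_0e$;

(ii) for every $\lambda\in\mathbb R$, the set $\{(x,f_n(x)):n\in\mathbb N,\ x\in\operatorname{dom}f_n,\ f_n(x)\not\ge\lambda e\}$ is relatively compact in $X\times Y$.

**Remark 2.1.** Let $Y=\mathbb R^m$. Every uniformly bounded sequence on a compact space is equicoercive. Suppose instead that the elements of $B$ have strictly positive coordinates, which means that tradeoffs are bounded. If the $f_n$ have nonnegative components, it then suffices that the sums of the components be equicoercive in the scalar sense and have bounded infima.

Recall that $\varphi_n:X\to\mathbb R\cup\{+\infty\}$ Γ-converges to $\varphi$ iff, for each $x$, every sequence $x_n\to x$ satisfies $\liminf\varphi_n(x_n)\ge\varphi(x)$, and some such sequence satisfies $\varphi_n(x_n)\to\varphi(x)$.

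In a separable metric space, every sequence of sets has a subsequence converging in the Kuratowski sense (Ref. 13, Section 5.2). The graphs of an equicoercive sequence lie in a separable set. Hence, every subsequence has a further subsequence whose graphs converge to a closed set $G\subset X\times Y$. By Definition 2.3, $G\ne\emptyset$ and

$$\{(x,y)\in G:\ y\not\ge\lambda e\}\ \text{ is relatively compact},\qquad\forall\lambda\in\mathbb R.\tag{1}$$

For any nonempty closed $G$ satisfying (1), let

$$G(x):=\{y:(x,y)\in G\},\qquad D:=\{x:G(x)\neq\emptyset\},\qquad G_p(x):=\sigma_{G(x)}(p).$$

A pair $(x,y)\in G$ is *minimal for $g$* iff no $(x',y')\in G$ satisfies $y'+g(x')\ll y+g(x)$. We denote by $L(g)$ the set of first coordinates of minimal pairs.

**Remark 2.2.** By (1), the values of $G$ are bounded below by a multiple of $e$. Also, for $p\in B$, the function $\langle p,y+g(x)\rangle$ has compact sublevel sets in $G$. This has three consequences.

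(i) The infimum defining $G_p$ is attained on $D$, and $G_p+\langle p,g\rangle$ has compact sublevel sets.

(ii) The minimizers of $G_p+\langle p,g\rangle$ form a nonempty compact subset of $L(g)$.

(iii) For every $(x,y)\in G$, some minimal pair $(x',y')$ satisfies $y'+g(x')\le y+g(x)$. To find it, minimize $\langle p,y'+g(x')\rangle$ under this constraint.

**Lemma 2.1.** Let $(f_n)$ be equicoercive, with graphs converging to $G$.

(i) For every $p\in B$, the sequence $\langle p,f_n\rangle$ Γ-converges to $G_p$.

(ii) If $(x_n)$ is almost minimizing for $g$, then $(x_n,f_n(x_n))$ has cluster points, and all of them are minimal pairs for $g$.

(iii) Every minimal pair for $g$ is the limit of such a sequence.

**Proof.** (i) Let $x_n\to x$. Any subsequence on which $\langle p,f_n(x_n)\rangle$ is bounded above has a further subsequence on which $f_n(x_n)$ converges to a point of $G(x)$. This gives the lower bound. For $x\in D$, approximate by graph points a pair $(x,y)\in G$ with $\langle p,y\rangle=G_p(x)$. This gives a recovery sequence.

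(ii) If $\gamma_{f_n+g}(x_n)\le1$, then $f_n(x_n)\not\ge(\lambda_0+2\|g\|_\infty+2)e$. So cluster points $(x,y)$ exist, and they belong to $G$. Suppose that $(x',y')\in G$ and $y'+g(x')\ll y+g(x)$. Approximating $(x',y')$ by graph points shows that the gaps are bounded away from zero along a subsequence, a contradiction.

(iii) Let $(x_n,f_n(x_n))$ converge to a minimal pair $(x,y)$. If the gaps exceed some $t>0$ infinitely often, then for those $n$ there are points $x_n'$ with

$$f_n(x_n')+g(x_n')\le f_n(x_n)+g(x_n)-te.$$

By equicoercivity, $(x_n',f_n(x_n'))$ has a cluster point in $G$. This point contradicts the minimality of $(x,y)$. □

Thus, $f$ is a partial limit of an equicoercive sequence iff every limit $G$ of a subsequence of the graphs satisfies

$$L(g)\cap W(f+g)\neq\emptyset,\qquad\text{for every perturbation }g.\tag{2}$$

## 3. Error of a Limit Problem

In this section, $G$ is a nonempty closed set satisfying (1). The first lemma confines the minimal pairs to a given finite set.

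**Lemma 3.1.** Let $S\subset X$ be finite, with $S\cap D\ne\emptyset$. Every map from $S$ to $Y$ extends to a perturbation $g$ with $L(g)\subset S$.

**Proof.** Extend the map to a perturbation $g_0$, using bump functions with disjoint supports. Put

$$P:=\bigcup_{s\in S}\big(G(s)+g_0(s)\big),\qquad \tau(v):=\inf\{t:\ v+te\in P+C\}.$$

Since $P$ is nonempty and bounded below, $\tau$ is finite and 1-Lipschitz. The continuous function $\theta(x,y):=\tau(y+g_0(x))$ on $G$ is nonpositive when $x\in S$. It is negative when $y\ge\lambda e$ with $\lambda$ large. Hence, $\{\theta\ge0\}$ is compact, and

$$\omega_0(r):=\sup\{\max(\theta(x,y),0):\ (x,y)\in G,\ \operatorname{dist}(x,S)\le r\}$$

is bounded, nondecreasing, and tends to $0$ as $r\to0$. Fix $\kappa>0$, and put $\omega(0):=0$ and

$$\omega(r):=\frac1r\int_r^{2r}\omega_0(s)\,ds+\kappa\min(r,1),\qquad r>0.$$

This function is bounded and continuous, and $\omega(r)>\omega_0(r)$ for $r>0$. Let

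$$g:=g_0+\omega(\operatorname{dist}(\cdot,S))\,e.$$

If $(x,y)\in G$ and $x\notin S$, then $y+g(x)\in P+\operatorname{int}C$. So $(x,y)$ is not minimal. □

The next lemma is the main step. Its hypothesis concerns each linear functional separately, while its conclusion gives domination by actual points of nonconvex sets.

**Lemma 3.2.** Let $A_1,\dots,A_r\subset Y$ be finite and nonempty, let $K$ be their union, and let $\alpha>0$. Assume that

$$\max_i\sigma_{A_i}(p)-\min_i\sigma_{A_i}(p)>\alpha,\qquad\forall p\in B.\tag{3}$$

Then, there is a finite nonempty set $Z\subset Y$ such that each $z\in Z$ has an index $i(z)$ with

$$z+A_{i(z)}\subset Z+K+\alpha e+\operatorname{int}C.\tag{4}$$

**Proof.** Let $V$ be a subspace of finite dimension $k$ containing $e$ and $K$. Give it an inner product $(\cdot,\cdot)$, with norm $|\cdot|$ and closed unit ball $U$. For $p\in B$, write

$$p|_V=\mu_p(\hat p,\cdot),\qquad|\hat p|=1,\qquad\mu_p=1/(\hat p,e)\ge1/|e|.$$

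The set $\hat B:=\{\hat p:p\in B\}$ is compact. Since $\sigma_K=\min_i\sigma_{A_i}$, condition (3) says that the relatively open sets

$$O_i:=\{\hat p:\ \sigma_{A_i}(p)>\sigma_K(p)+\alpha\}$$

cover $\hat B$. Choose $\eta>0$ such that every subset of $\hat B$ of diameter at most $\eta$ lies in some $O_i$. Put

$$H:=\operatorname{conv}K,\qquad R:=8\alpha|e|/\eta^2,\qquad Q:=(k-1)H+RU.\tag{5}$$

*Step 1.* We show, following the idea of Ref. 11, that

$$Q+H\subset Q+K+C.\tag{6}$$

Given $w\in H$, take the largest $t\ge0$ with $w':=w-te\in H$. The point $w'$ lies in a hyperplane of $V$ supporting $H$. By the Carathéodory theorem, it is a convex combination of at most $k$ points of $K$. One of them, say $v$, has weight at least $1/k$, so $kw'-v\in(k-1)H$. Therefore, $kH\subset(k-1)H+K+C$. Adding $RU$ gives (6).

*Step 2.* We show that every $z\in Q$ has an index $i$ such that

$$\langle p,z\rangle+\sigma_{A_i}(p)>\sigma_Q(p)+\sigma_K(p)+\alpha,\qquad\forall p\in B.\tag{7}$$

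Write $z=w+Ru$, with $w\in(k-1)H$ and $u\in U$. Then,

$$\langle p,z\rangle-\sigma_Q(p)\ \ge\ R\mu_p\big(1+(\hat p,u)\big)\ \ge\ \frac{R}{2|e|}\,|\hat p+u|^2 .$$

So every $p$ with $\langle p,z\rangle-\sigma_Q(p)\le\alpha$ satisfies $|\hat p+u|\le\eta/2$. The corresponding vectors $\hat p$ all lie in one set $O_i$; if there are none, take any $i$. For these $p$, (7) follows from the definition of $O_i$. For the remaining $p$, it follows from $\sigma_{A_i}\ge\sigma_K$.

*Step 3.* If $y$ lies outside the open convex set $Q+H+\operatorname{int}C$, separation gives $p\in B$ with $\langle p,y\rangle\le\sigma_Q(p)+\sigma_K(p)$. Hence, (7) and (6) yield

$$z+A_i-\alpha e\ \subset\ Q+H+\operatorname{int}C\ \subset\ Q+K+\operatorname{int}C.$$

Since $A_i$ is finite, $Q$ can be replaced in the last term by a finite subset. The resulting inclusion remains true for all points near $z$. Cover the compact set $Q$ by finitely many such neighborhoods, and let $Z\subset Q$ be the union of the corresponding finite subsets. Then, (4) holds for every $z\in Q$, and in particular on $Z$. □

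For the rest of this section, let $\operatorname{dom}f=D$. For $x\in D$ and $p\in B$, put

$$A(x):=G(x)-f(x),\qquad d_p(x):=\sigma_{A(x)}(p)=G_p(x)-\langle p,f(x)\rangle.$$

We compare nonempty sets that are bounded below by the pseudometric

$$\rho(A,A'):=\inf\{t>0:\ A+te\subset A'+C,\ \ A'+te\subset A+C\}.$$

Clearly, $|\sigma_A-\sigma_{A'}|\le\rho(A,A')$ on $B$.

**Definition 3.1.** A point $x\in D$ is *exceptional* iff, for some $\varepsilon>0$, only finitely many $x'\in D$ satisfy $\rho(A(x),A(x'))<\varepsilon$. We denote the set of exceptional points by $N$.

**Lemma 3.3.** Each $A(x)$ is a $\rho$-limit of its finite subsets. The function $p\mapsto d_p(x)$ is weak\* continuous on $B$. The set $N$ is at most countable.

**Proof.** Fix $u_0\in A(x)$ and $\lambda$ with $u_0\le\lambda e$. By (1), the set $\{u\in A(x):u\not\ge\lambda e\}$ contains a finite $\varepsilon$-net. Together with $u_0$, this net is within $\rho$-distance $\varepsilon$ of $A(x)$. Consequently, $p\mapsto d_p(x)$ is a uniform limit of continuous functions.

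Let $\mathcal F$ be the family of nonempty finite subsets of a countable dense subset of $Y$. Every $A(x)$ is a $\rho$-limit of members of $\mathcal F$. So each exceptional point lies in a finite set of the form $\{x':\rho(A(x'),F)<q\}$, with $F\in\mathcal F$ and $q$ rational. There are only countably many such sets. □

**Lemma 3.4.** Let $\beta,\varepsilon>0$, and let $A_1,\dots,A_r,Z$ be as in Lemma 3.2 with $\alpha=\beta+2\varepsilon$. Assume that each set

$$X_i:=\{x\in D:\rho(A(x),A_i)<\varepsilon\}$$

has at least $(r+1)\operatorname{card}Z$ elements. Then, there is a perturbation $g$ such that

$$\forall x\in L(g),\ \exists x'\in D:\qquad(f+g)(x')=(f+g)(x)-\beta e.\tag{8}$$

**Proof.** Choose pairwise distinct points $a_z\in X_{i(z)}$ and $b_{z,j}\in X_j$, for $z\in Z$ and $1\le j\le r$. Let $S$ be the set of these points. By Lemma 3.1, there is $g$ with $L(g)\subset S$ and

$$(f+g)(a_z)=z,\qquad(f+g)(b_{z,j})=z+\beta e.$$

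It suffices to show that no $a_z$ belongs to $L(g)$.

Let $y\in G(a_z)$. There is $u\in A_{i(z)}$ with $y-f(a_z)\ge u-\varepsilon e$. By (4), there are $z'\in Z$, an index $j$, and $v\in A_j$ with $z+u\gg z'+v+\alpha e$. Put $b:=b_{z',j}$, and choose $y'\in G(b)$ with $y'-f(b)\le v+\varepsilon e$. Then,

$$y+g(a_z)\ \ge\ z+u-\varepsilon e\ \gg\ z'+\beta e+v+\varepsilon e\ \ge\ y'+g(b).$$

So $(a_z,y)$ is not minimal. □

We define the *error* of $f$ by

$$E(G,f):=\sup_g\ \inf_{x\in L(g)}\gamma_{f+g}(x),$$

where $g$ ranges over all perturbations. For a real function $d$, let $\operatorname{osc}_Td:=\sup_{x,x'\in T}(d(x)-d(x'))$, with $\operatorname{osc}_\emptyset d:=0$.

**Theorem 3.1.** Let $G$ be nonempty and closed and satisfy (1), and let $\operatorname{dom}f=D$. Then, in $[0,+\infty]$,

$$\min_{p\in B}\operatorname{osc}_{D\setminus N}d_p\ \le\ E(G,f)\ \le\ \min_{p\in B}\operatorname{osc}_Dd_p .\tag{9}$$

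For every $\beta>0$ smaller than the left side, some perturbation satisfies (8). In particular, if $N=\emptyset$, then

$$E(G,f)=\min_{p\in B}\ \operatorname{osc}_D\big(G_p-\langle p,f\rangle\big).\tag{10}$$

**Proof.** By Lemma 3.3, both oscillations are lower semicontinuous in $p$. So the minima are attained.

Fix $p$ and $g$, and let $x\in L(g)$ minimize $G_p+\langle p,g\rangle$. If $(f+g)(x')\le(f+g)(x)-te$, then

$$t\le\langle p,(f+g)(x)-(f+g)(x')\rangle\le d_p(x')-d_p(x).$$

This proves the upper bound.

Now, let $\beta>0$ be smaller than the left side of (9). By compactness of $B$, there are $x_1,\dots,x_r\in D\setminus N$ and $\varepsilon>0$ such that

$$\max_id_p(x_i)-\min_id_p(x_i)>\beta+3\varepsilon,\qquad\forall p\in B.$$

Choose finite sets $A_i\subset A(x_i)$ with $\rho(A_i,A(x_i))<\varepsilon$. Since

$$d_p(x_i)\le\sigma_{A_i}(p)\le d_p(x_i)+\varepsilon,$$

condition (3) holds with $\alpha=\beta+2\varepsilon$. Each $X_i$ is infinite, because $x_i\notin N$. Lemma 3.4 gives (8), and therefore $E(G,f)\ge\beta$. □

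## 4. Convergence of Minima

**Lemma 4.1.** Let $G$ be as in Section 3. If (2) holds, then $\operatorname{dom}f=D$.

**Proof.** For $x\in D$, apply Lemma 3.1 with $S=\{x\}$. Then, $x\in W(f+g)\subset\operatorname{dom}f$.

Suppose that $x\in\operatorname{dom}f\setminus D$. Take $b\in D$ and $t>0$. Apply Lemma 3.1 with $S=\{b,x\}$, $g(b)=0$, and $g(x)=f(b)-f(x)-te$. Then, $L(g)\subset\{b\}$ and $b\notin W(f+g)$, contrary to (2). □

**Definition 4.1.** The data $(f_n),f$ are *regular* iff one of the following conditions holds.

(R1) $X=X_0\times[0,1]$, and the functions $f_n,f$ do not depend on the last variable.

(R2) $X$ is a normed space, and some $v\in X\setminus\{0\}$ has the following two properties. First, $f(x+tv)\to f(x)$ as $t\to0$, for each $x\in\operatorname{dom}f$. Second, for all $\lambda,\varepsilon>0$, there is $\delta>0$ such that

$$\|f_n(x+tv)-f_n(x)\|\le\varepsilon,\qquad\text{whenever }n\in\mathbb N,\ \|f_n(x)\|\le\lambda,\ |t|\le\delta.$$

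Any data can be made to satisfy (R1) by allowing the perturbations to depend on one more variable.

**Lemma 4.2.** Let $(f_n)$ be equicoercive, with graphs converging to $G$, and let $\operatorname{dom}f=D$. If the data are regular, then $N=\emptyset$.

**Proof.** Under (R1), $A(x)$ does not depend on the last variable.

Assume (R2). Fix $(x,y_0)\in G$ and $\lambda_1$ with $y_0+e\le\lambda_1e$. By (1), there is $\lambda>\|y_0\|$ such that every value $y$ of $G$ satisfies $y\ge\lambda_1e$ or $\|y\|<\lambda$. Let $0<\varepsilon\le1$, take $\delta$ from (R2), and let $|t|\le\delta$.

Consider $(x',y)\in G$ with $\|y\|<\lambda$. Approximate this pair by graph points, translate their arguments by $\pm tv$, and use equicoercivity. We obtain points of $G(x'\pm tv)$ within distance $\varepsilon$ of $y$.

In particular, both $G(x)$ and $G(x+tv)$ contain a point $\le\lambda_1e$, which lies below every value with $\|y\|\ge\lambda$. Hence, $\rho(G(x),G(x+tv))\le\varepsilon$. It follows that $\rho(A(x),A(x+tv))\to0$ as $t\to0$, so $x\notin N$. □

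Following Ref. 1, we call $f$ *strongly lower $C$-semicontinuous* on its domain iff, for every $x\in\operatorname{dom}f$ and $\varepsilon>0$, we have $f(x')\ge f(x)-\varepsilon e$ for all $x'\in\operatorname{dom}f$ near $x$.

**Theorem 4.1.** Let $(f_n)$ be equicoercive. Consider the following condition.

(S) Every subsequence has a further subsequence $(f_{n_k})$ for which there are $p\in B$ and $c\in\mathbb R$ with

$$\Gamma\text{-}\lim_k\,\langle p,f_{n_k}\rangle=\langle p,f\rangle+c.\tag{11}$$

Then:

(i) Condition (S) implies that $f$ is a partial limit of $(f_n)$. If $f$ is also strongly lower $C$-semicontinuous on its domain, the limit point in Definition 2.2 can be taken to be a Pareto minimizer of $f+g$.

(ii) If $f$ is a partial limit, then (S) holds with the equality (11) restricted to the complement of an at most countable set, which may depend on the subsequence.

(iii) For regular data, $f$ is a partial limit iff (S) holds.

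**Proof.** (i) Given a subsequence, pass to a further one for which (11) holds and the graphs converge to some $G$. By Lemma 2.1, $G_p=\langle p,f\rangle+c$. By Remark 2.2, the minimizers of $\langle p,f+g\rangle$ form a nonempty compact set $T\subset L(g)$. Also $T\subset W(f+g)$, so (2) holds.

Under the additional hypothesis, the sets $\{x\in T:(f+g)(x)\le y\}$ are closed (Ref. 1, Theorem 4.1). By Corley's theorem, a function with closed sublevel sets on a nonempty compact space has a Pareto minimizer (Ref. 14, Corollary 3.1). A Pareto minimizer on $T$ is also one on $X$, because any point dominating it belongs to $T$.

(ii) Pass to a further subsequence whose graphs converge to some $G$. Then, (2) holds, so $\operatorname{dom}f=D$ and $E(G,f)=0$. By Theorem 3.1, some $d_p$ is constant on $D\setminus N$. Outside $D$, both $G_p$ and $\langle p,f\rangle$ equal $+\infty$. Lemmas 2.1 and 3.3 complete the proof.

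(iii) In the proof of (ii), $N$ is empty by Lemma 4.2. □

**Remark 4.1.** In the following examples, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, and $e=(1,1)$.

(i) The exceptional set cannot be omitted from Theorem 4.1(ii). Let $X=[0,1]$ and $f=0$. For $n\ge2$, let $f_n$ vanish except for

$$f_n(1/n)=(1,-2),\qquad f_n(2/n)=(-2,1).$$

Then, $G(0)=\{0,(1,-2),(-2,1)\}$, and $G(x)=\{0\}$ for $x>0$. Since $G_p(0)\le-1/2$ for all $p\in B$, condition (S) fails. However, given $g$, there is $x\in W(g)$ with $g(x)\le g(0)$. The pair $(x,0)$ is minimal for $g$, so $f$ is a partial limit.

(ii) The functional may depend on the subsequence. On $[0,1]$, take $f=0$, and let $f_n(x)$ alternate between $(0,x)$ and $(x,0)$.

(iii) Adding the same penalty to all objectives is not a sufficient test. On $[-1,1]$, take $f_n(x)=(|x|,|x|)$ and $f(x)=(x,-x)$. For continuous real $\psi$, every minimizer of $|x|+\psi(x)$ is a weak minimizer of both $f_n+\psi e$ and $f+\psi e$. Yet no function $|x|-(p_1-p_2)x$ is constant outside a countable set.

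We turn to stronger demands. Part (i) of the next theorem adds convergence of the value. Part (ii) characterizes the first conclusion of Ref. 1, Theorem 4.3, when it is required for all almost minimizing sequences and all perturbations.

**Theorem 4.2.** Let $(f_n)$ be equicoercive, with graphs converging to $G$, and let the data be regular.

(i) The following are equivalent:

- for every $g$, some almost minimizing sequence satisfies $x_n\to x\in W(f+g)$ and $f_n(x_n)\to f(x)$;
- the graph of $f$ lies in $G$, and $G_p=\langle p,f\rangle$ for some $p\in B$.

(ii) We have $L(g)\subset W(f+g)$ for every $g$ iff $\operatorname{dom}f=D$ and there is a set $A\subset Y$ with

$$G(x)+C=f(x)+A,\qquad\forall x\in D.\tag{12}$$

(iii) We have $L(g)=W(f+g)$ for every $g$ iff $\operatorname{dom}f=D$ and (12) holds with $A=a+C$ for some $a\in Y$.

**Proof.** Each of the three convergence properties implies (2). So, when proving necessity, we have $\operatorname{dom}f=D$ and $N=\emptyset$. We write $h:=f+g$.

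(i) By Lemma 2.1, the first property says that $(x,f(x))$ is a minimal pair for some $x\in W(h)$. Under the second property, any minimizer of $\langle p,h\rangle$ is such a point.

Conversely, Lemma 3.1 with $S=\{x\}$ shows that $f(x)\in G(x)$ for every $x\in D$. If the convex hull of $\bigcup_xA(x)$ misses $-\operatorname{int}C$, separation gives $p\in B$ with $d_p\ge0$. Since $0\in A(x)$, we then have $d_p=0$.

Otherwise, taking rational coefficients and allowing repetitions, we find $u_i\in A(x_i)$, $1\le i\le r$, whose mean satisfies $\bar u\ll0$. Since $N=\emptyset$, each $u_i$ may be replaced by some $u_i'\le u_i+\varepsilon e$ belonging to $A(x_i')$, with infinitely many choices of $x_i'$. Taking $\varepsilon$ small, we may thus assume that the $x_i$ are distinct.

Put $z_0:=0$ and $z_i:=z_{i-1}-u_i+\bar u$, so that $z_r=z_0$. By Lemma 3.1, choose $g$ with $h(x_i)=z_i$ and $L(g)\subset\{x_1,\dots,x_r\}$. Then,

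$$G(x_i)+g(x_i)\ni z_i+u_i\ll z_{i-1},\qquad1\le i\le r.$$

So none of the pairs $(x_i,f(x_i))$ is minimal, a contradiction.

(ii) Assume (12), and let $h(x')\ll h(x)$. For each $y\in G(x)$, there is $y'\in G(x')$ with $y'-f(x')\le y-f(x)$. Then, $y'+g(x')\ll y+g(x)$, so $x\notin L(g)$.

Conversely, take distinct $x,x'\in D$ and $\varepsilon>0$. Choose $g$ with $h(x')=0$, $h(x)=\varepsilon e$, and $L(g)\subset\{x,x'\}$. Since $x\notin W(h)$, we have $L(g)=\{x'\}$. Remark 2.2(iii) gives $A(x)+\varepsilon e\subset A(x')+C$. The last set is closed by (1). Letting $\varepsilon\to0$ and exchanging $x$ and $x'$ proves (12).

(iii) If $A=a+C$, then $f(x)+a$ is the least element of $G(x)$. So $L(g)=W(h)$.

Conversely, (12) holds by (ii). Suppose that $A$ has no least element, and fix $x\in D$. For each $u\in A(x)$, there are $v_u\in A$ and $\varepsilon_u>0$ with

$$z_u:=u-v_u-\varepsilon_ue\notin-C.$$

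By (1), finitely many of the open sets $u-\varepsilon_ue+\operatorname{int}C$ cover $A(x)$. Since $D$ is infinite, we can assign distinct points $x_u\in D\setminus\{x\}$ to these finitely many $u$. Let $S$ consist of $x$ and the $x_u$. Choose $g$ with $h(x)=0$, $h(x_u)=z_u$, and $L(g)\subset S$. By (12), $G(x_u)+g(x_u)$ contains a point $\le u-\varepsilon_ue$. Hence, $x\notin L(g)=W(h)$, and $h(x')\ll0$ for some $x'$.

For every $p\in B$, the function $\langle p,h\rangle=G_p+\langle p,g\rangle-\sigma_A(p)$ has compact sublevel sets. So $\{h\le h(x')\}$ is compact. A minimizer of $\langle p,h\rangle$ on this set belongs to $W(h)\subset S$. This is impossible, because no point of $S$ has $h\ll0$. □

In finite dimensions, the conclusion of Theorem 4.1(ii) already follows from perturbations of a fixed size. Also, the number of substantial exceptions is bounded independently of $X$, which may even be finite.

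**Theorem 4.3.** Let $Y=\mathbb R^m$, with the norm $\|y\|:=\min\{t:-te\le y\le te\}$. Let $(f_n)$ be equicoercive, with graphs converging to $G$. Assume that $\|f_n\|\le M$ and $\|f\|\le M$ on their domains, where $M>0$.

(i) If (2) holds for the perturbations with $\|g\|_\infty\le12mM$, then $\operatorname{dom}f=D$ and some $d_p$ is constant on $D\setminus N$.

(ii) For every $\delta>0$, there is an integer $\nu$, depending only on $C,e,M,\delta$, with the following property. If (2) holds, then some $d_p$ has oscillation at most $\delta$ after at most $\nu$ points are removed from $D$.

**Proof.** (i) Suppose that the values prescribed in Lemma 3.1 have norm at most $3mM$. In its proof, $\|g_0\|_\infty\le3mM$ and $\omega_0\le2(M+3mM)\le8mM$. With $\kappa=M$, we get $\|g\|_\infty\le12mM$. This covers the perturbations used in Lemma 4.1, with $t=M$. So $\operatorname{dom}f=D$.

If no $d_p$ is constant on $D\setminus N$, there are $\beta_0>0$ and $x_1,\dots,x_r\in D\setminus N$ such that the relatively open sets

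$$O_i^0:=\{\hat p:\ d_p(x_i)-\min_jd_p(x_j)>\beta_0\}$$

cover $\hat B$, where we take $V=Y$. Repeat the proof of Theorem 3.1 with these points and with $\beta+3\varepsilon\le\beta_0$. Since $O_i\supset O_i^0$, one value of $\eta$ serves for all such $\beta,\varepsilon$. Thus, $R\to0$ in (5) as $\beta,\varepsilon\to0$.

The points of $K$ have norm at most $2M$. So the values of $g$ prescribed in Lemma 3.4 have norm at most $2(m-1)M+M+o(1)$, which is eventually less than $3mM$. Then, (8) contradicts the hypothesis.

(ii) Put $\varepsilon:=\delta/5$, and fix a finite $\varepsilon/2$-net $T$ of the ball of radius $2M$. Assign to each $x\in D$ a nonempty set $T(x)\subset T$ with $\rho(A(x),T(x))<\varepsilon$.

There are finitely many families of distinct nonempty subsets of $T$ satisfying (3) with $\alpha=3\varepsilon$. Fix a set $Z$ for each of them, and let the integer $\nu_0\ge1$ bound the corresponding numbers $(r+1)\operatorname{card}Z$. Remove every $x$ whose set $T(x)$ occurs fewer than $\nu_0$ times. At most $\nu:=2^{\operatorname{card}T}\nu_0$ points are removed.

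If any points remain, their sets $T(x)$ cannot satisfy (3), by (2) and Lemma 3.4 with $\beta=\varepsilon$. So, for some $p$, the numbers $\sigma_{T(x)}(p)$ differ by at most $3\varepsilon$. The numbers $d_p(x)$ then differ by at most $5\varepsilon$. □

## 5. Application to Homogenization

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $X=L^2(\Omega)$, $Y=\mathbb R^m$, and $e=(1,\dots,1)$. Let $C\supset\mathbb R^m_+$ be closed, convex, and pointed, so that $B$ is a set of probability vectors.

Let $a^1,\dots,a^m$ be bounded, measurable, $\mathbb Z^d$-periodic, symmetric, uniformly elliptic matrix fields. Let $b^1,\dots,b^m$ be constant symmetric matrices. For $u\in H_0^1(\Omega)$, put

$$f_n(u):=\Big(\int_\Omega a^i(nx)\nabla u\cdot\nabla u\,dx\Big)_{i=1}^m,\qquad f(u):=\Big(\int_\Omega b^i\nabla u\cdot\nabla u\,dx\Big)_{i=1}^m,$$

and let both equal $+\infty$ elsewhere.

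We use the scalar homogenization theorem (Ref. 7, Chapters 21, 24, 25). For one such field $a$, the energies Γ-converge in $L^2(\Omega)$ to the energy on $H_0^1(\Omega)$ with constant matrix $a_{\rm hom}$, where

$$a_{\rm hom}\xi\cdot\xi=\min\Big\{\int_{(0,1)^d}a(\xi+\nabla w)\cdot(\xi+\nabla w)\,dx:\ w\in H^1_{\rm loc}\text{ periodic}\Big\}.$$

**Theorem 5.1.** The function $f$ is a partial limit of $(f_n)$ iff

$$\sum_ip_ib^i=\Big(\sum_ip_ia^i\Big)_{\rm hom},\qquad\text{for some }p\in B.\tag{13}$$

If (13) fails, then for every subsequence with converging graphs and every $\beta>0$, some perturbation satisfies (8).

**Proof.** Ellipticity and the Rellich theorem give equicoercivity. Condition (R2) holds with any nonzero $v\in H_0^1(\Omega)$. For every limit $G$ of a subsequence of the graphs, Lemma 2.1 gives $D=H_0^1(\Omega)$ and

$$d_p(u)=\int_\Omega\Big[\Big(\sum_ip_ia^i\Big)_{\rm hom}-\sum_ip_ib^i\Big]\nabla u\cdot\nabla u\,dx.$$

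Test with $u=k^{-1}\varphi(x)\sin(k\xi\cdot x)$, where $\varphi\in C_c^\infty(\Omega)$ and $k\to\infty$. This shows that $d_p$ vanishes identically only when the matrix in brackets is zero. Otherwise, $d_p$ is a nonzero quadratic form and has infinite oscillation. Theorem 4.1, Lemma 4.2, and Theorem 3.1 give the result. □

**Remark 5.1.** Homogenizing each objective separately can lose every solution with bounded tradeoffs. Let $d=1$, $m=2$, and $b^i=a^i_{\rm hom}$. Assume that the elements of $B$ have strictly positive coordinates.

The cell minimizer for $a^i$ and $\xi=1$ satisfies $1+w'=a^i_{\rm hom}/a^i$. Equality (13) holds iff the two cell problems have a common minimizer, that is, iff $a^1/a^2$ is almost everywhere constant.

If this ratio is not constant, fix a subsequence with converging graphs and any $\beta>0$. For some perturbation $g$, every limit of almost minimizers can then be improved by $\beta$ in both components of $f+g$. The perturbation is a bounded continuous map on $L^2(\Omega)$; we do not claim that it has integral form.
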